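# SPLIT VARIATIONAL INCLUSIONS AND THE CONVEX SUBSETS OF $L^p$ WHOSE BREGMAN AND METRIC PROJECTIONS COINCIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent algorithm for split variational inclusions relies on the variational inequality of the metric projection, applied to a Bregman projection. We determine all closed convex subsets of real $L^p(\mu)$, $1<p<\infty$, $p\ne2$, for which this is valid, the Bregman distance being that of $\frac1p\|\cdot\|_p^p$. The two projections coincide exactly for the $p$-polymatroids, which are sets described by submodular bounds on integrals of $|x|^p$ and a one-sided pointwise constraint. For such target sets the algorithm converges strongly with suitable step sizes. For any other target set that is solid, or has $0$ as an interior point, or is a cone with $p\notin[2,3]$, it stalls on some solvable problem for all step sizes. An example shows that the restriction on $p$ is sharp.

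**Mathematics Subject Classification.** 47J25, 46E30, 41A65, 90C27.

**Keywords.** Split variational inclusion, Bregman projection, metric projection, polymatroid, bisubmodular function.

## 1. Introduction

The split feasibility problem of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$, where $C,Q$ are closed convex sets and $A$ is linear. Byrne's CQ-algorithm [3] solves it by steps along $-A^*(I-P_Q)Ax_n$, where $P_Q$ is the metric projection. Schöpfer *et al.* [13] carried the method over to Banach spaces. They used the Bregman projection for $C$, but kept the metric projection for $Q$.

Abbas *et al.* [1] treated split inclusions for maximal monotone operators $U$ and $T$ by the shrinking projection method of [14], with the residual $(I-\Pi_{AK}B^T_\delta)Ax_n$. Here $\Pi$ is the Bregman projection, $J$ is the duality map and $B^T_\delta=(J+\delta T)^{-1}J$. If $T$ is the normal cone operator of a set $Q\subset AK$, or if $T=0$ and $Q=AK$, their algorithm reads

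$$
\begin{cases}
r_n=(I-\Pi_Q)Ax_n,\quad z_n=J^{-1}(Jx_n-\lambda_nA^*Jr_n),\quad u_n=B^U_{\delta_n}z_n,\\
K_{n+1}=\{v\in K_n:\triangle_p(u_n,v)\le\triangle_p(x_n,v)\},\\
x_{n+1}=\Pi_{K_{n+1}}x_1,
\end{cases}\tag{1.1}
$$

where we take $K_1$ to be the whole space. The analysis in [1] (Lem. 1.8(i) and inequality (2.11) there) rests on

$$\langle J(y-\Pi_Qy),\,\Pi_Qy-z\rangle\ge0\quad\text{for all }y\text{ and all }z\in Q.\tag{1.2}$$

This inequality says that $\Pi_Q=P_Q$. It is false in general, but it does hold for balls centred at $0$ and for order intervals of $L^p$. *For which sets $Q$ is it true, and can the algorithm work without it?*

In this paper we answer the first question completely in $L^p(\mu)$, with the Bregman distance of the same exponent $p$ (Thm. 2.6). For the second question we obtain a necessary condition for arbitrary sets, and an exact answer for several large classes (Thms. 2.7 and 3.1).

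The closest earlier results that we know belong to submodular optimization and robust statistics. Different separable objectives often have a common minimizer under submodular constraints; see Fujishige [7], Nagano and Aihara [10], and Huber and Strassen [9]. Converse theorems, which assume a common optimum for a whole family of objectives, appear in [9] and in Schoot Uiterkamp [12]. We compare them with our results in Remark 2.9.

All spaces are real, $1<p<\infty$ and $\frac1p+\frac1q=1$. The letter $E$ denotes a uniformly convex and uniformly smooth Banach space. The set $Q$ is always nonempty, closed and convex, and $N_Q(w)$ is its normal cone at $w\in Q$.

**Definition 1.1.** Let $f(x)=\frac1p\|x\|^p$. The duality map is $J=\nabla f$, and the Bregman distance is
$$\triangle_p(x,y)=f(y)-f(x)-\langle Jx,y-x\rangle .$$
The points $\Pi_Qy$ and $P_Qy$ are the minimizers on $Q$ of $\triangle_p(y,\cdot)$ and $\|y-\cdot\|$, respectively.

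**Definition 1.2.** We call $Q\subset E$ *reliable* if
$$\langle J(y-\Pi_Qy),\,y-z\rangle>0\quad\text{for all }y\notin Q,\ z\in Q .$$

Inequality (1.2) implies reliability. Without reliability, (1.1) can stall (Thm. 3.1).

Let $(X,\Sigma,\mu)$ be a $\sigma$-finite measure space. Relations between functions are understood almost everywhere. Let $\mathcal S$ be the set of measurable functions $X\to\{-1,0,1\}$. For $s,t\in\mathcal S$ put
$$s\sqcup t=\operatorname{sgn}(s+t),\qquad s\sqcap t=s+t-s\sqcup t,$$
and write $s\preceq t$ if $s=t1_S$ for some $S\in\Sigma$.

**Definition 1.3** (*cf.* [8]). A function $F:\mathcal S\to(-\infty,\infty]$ is *bisubmodular* if
$$F(s\sqcup t)+F(s\sqcap t)\le F(s)+F(t)\quad\text{for all }s,t\in\mathcal S.$$
It is *nondecreasing* if $s\preceq t$ implies $F(s)\le F(t)$.

**Definition 1.4.** A *$p$-polymatroid* is a nonempty set of the form
$$\{x\in L^p(\mu):\ m(x-m)\ge0,\ \ \|(sx)^+\|_p^p\le F(s)\ \text{ for all }s\in\mathcal S\},\tag{1.3}$$
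where $m\in L^p(\mu)$ and $F$ is nondecreasing and bisubmodular.

These sets are closed and convex. They include centred balls, order intervals, and the sets $\{x:\int_S|x|^p\le G(S)\text{ for all }S\}$ with $G\ge0$ nondecreasing and submodular. In finite dimensions, sets of the last kind occur as the dual unit balls of Obozinski and Bach [11].

The following facts are standard; see [2, 13, 15].

**Lemma 1.5.**

1. *$J:E\to E^*$ is bijective, and $J,J^{-1}$ are uniformly continuous on bounded sets. We have $\triangle_p(x,y)+\triangle_p(y,x)=\langle Jx-Jy,x-y\rangle$. For bounded sequences, $\triangle_p(x_n,y_n)\to0$ if and only if $x_n-y_n\to0$.*
2. *For $w\in Q$, we have $w=\Pi_Qy$ if and only if $Jy-Jw\in N_Q(w)$, and $w=P_Qy$ if and only if $J(y-w)\in N_Q(w)$.*
3. *If $U$ is maximal monotone and $0\in Uv$, then $\triangle_p(B_\delta^Uy,v)+\triangle_p(y,B^U_\delta y)\le\triangle_p(y,v)$. This applies to $\Pi_Q=B_\delta^{N_Q}$.*

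**Lemma 1.6.** *Let $w$ minimize $\varphi(x)=f(x-a)-\langle\xi,x\rangle$ on $Q$, where $a\in E$ and $\xi\in E^*$. If a net $(x_i)$ has all its weak cluster points in $Q$ and $\limsup\varphi(x_i)\le\varphi(w)$, then $x_i\to w$ in norm.*

*Proof.* The net is eventually bounded, and by weak lower semicontinuity it converges weakly to $w$. Then $\|x_i-a\|\to\|w-a\|$, and uniform convexity applies. □

In particular, both projections of a point onto a decreasing net of closed convex sets converge to its projections onto the intersection, when that is nonempty.

## 2. Main results

Our first lemma holds in every $E$. It shows that the metric projection onto a reliable set minimizes the Bregman distance with its arguments reversed.

**Lemma 2.1.** *Let $Q\subset E$ be reliable. Then $\triangle_p(P_Qy,y)\le\triangle_p(z,y)$ for all $y\in E$ and $z\in Q$. Consequently,*
$$Jh\in N_Q(w)\ \Longrightarrow\ \langle Jz-Jw,h\rangle\le0\quad\text{for all }z\in Q.\tag{2.1}$$

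*Proof.* Fix $y$ and let $w=P_Qy$. For $0<\varepsilon<\frac12$ put
$$\Psi_\varepsilon(x)=\frac1\varepsilon\int_0^\varepsilon\frac{\triangle_p(x+t(y-x),y)}{(1-t)^2}\,dt
=\frac1\varepsilon\Big[f(x)-\frac{f(x+\varepsilon(y-x))}{1-\varepsilon}\Big]+\frac{f(y)}{1-\varepsilon}.$$
The equality follows by differentiating $f(x+t(y-x))/(1-t)$ in $t$. By the first expression, $\Psi_\varepsilon$ is nonnegative and coercive, uniformly in $\varepsilon$, and tends to $\triangle_p(\cdot,y)$ uniformly on bounded sets as $\varepsilon\to0$. By the second,
$$\varepsilon\nabla\Psi_\varepsilon(x)=Jx-J(x+\varepsilon(y-x)).$$

Fix $\varepsilon$. Ekeland's principle [6] gives a minimizing sequence $(x_n)$ for $\Psi_\varepsilon$ on $Q$, and $e_n\to0$ in $E^*$, such that $e_n-\nabla\Psi_\varepsilon(x_n)\in N_Q(x_n)$. The sequence eventually lies in a ball independent of $\varepsilon$. Define $y_n$ by
$$Jy_n=J(x_n+\varepsilon(y-x_n))+\varepsilon e_n.$$
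Then $\Pi_Qy_n=x_n$ and $y_n-x_n-\varepsilon(y-x_n)\to0$. Reliability gives $\langle J(y_n-x_n),y_n-w\rangle\ge0$, so
$$\langle J(y-x_n),w-x_n\rangle\le\varepsilon\|y-x_n\|^p+o(1).$$
Since $\langle J(y-w),w-x_n\rangle\ge0$, we obtain
$$\limsup_n\,\langle J(y-x_n)-J(y-w),\,w-x_n\rangle\le C\varepsilon,$$
with $C$ independent of $\varepsilon$. By Lemma 1.5(1), $\limsup_n\|x_n-w\|$ tends to $0$ with $\varepsilon$. Also $\lim_n\Psi_\varepsilon(x_n)\le\Psi_\varepsilon(z)$ for $z\in Q$. Letting $\varepsilon\to0$ proves the first assertion.

For (2.1), apply it to $y=w+th$, divide by $t$ and let $t\to\infty$. □

From here until Corollary 2.8, $E=L^p(\mu)$ with $p\neq2$. Write $a^{[\kappa]}=|a|^\kappa\operatorname{sgn}a$ and $\beta=p-1$, so that $Jx=x^{[\beta]}$. Let $Mx=x^{[p]}$ be the Mazur map into $L^1(\mu)$, and put
$$F_Q(s)=\sup_{x\in Q}\int s\,Mx\qquad(s\in\mathcal S).$$
With $\gamma=\min(p,q)-1\in(0,1)$, define
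$$\Gamma_wu=u^{[\gamma]}\,|Jw|^{1-\gamma}\qquad(w\in L^p,\ u\in L^q).$$
This map into $L^q$ is jointly norm continuous, and pointwise nondecreasing in $u$.

We call $Q$ *stable* if $\Gamma_wN_Q(w)\subset N_Q(w)$ for all $w\in Q$. Since $\Gamma_w^ku=u^{[\gamma^k]}|Jw|^{1-\gamma^k}$, dominated convergence shows that a stable set satisfies
$$u\in N_Q(w)\ \Longrightarrow\ (\operatorname{sgn}u)\,|w|^{p-1}\in N_Q(w).\tag{2.2}$$

**Lemma 2.2.** *Every reliable set is stable.*

*Proof.* Let $u\in N_Q(w)$ and $z\in Q$.

Suppose $p<2$, and put $h_t=J^{-1}(Jw+tu)-w$ for $t>0$. Then $\Pi_Q(w+h_t)=w$, so $\langle J(h_t/t),w+h_t-z\rangle\ge0$. As $q>2$, dominated convergence gives $h_t/t\to(q-1)|Jw|^{q-2}u$ in $L^p$ as $t\to0$. The image of this limit under $J$ is a positive multiple of $\Gamma_wu$. Hence $\langle\Gamma_wu,z-w\rangle\le0$.

Suppose $p>2$, and put $h=J^{-1}u=u^{[\gamma]}$. By (2.1), $\langle J(w+t(z-w))-Jw,h\rangle\le0$ for $0<t\le1$. Dividing by $t$ and letting $t\to0$ gives $\int|w|^{p-2}h\,(z-w)\le0$. Finally, $|w|^{p-2}h=\Gamma_wu$. □

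For $S\in\Sigma$, let $Q_S$ be the closure of $\{x|_S:x\in Q\}$ in $L^p(S)$. Given $\xi\in L^q$ and $\varepsilon>0$, let $x_\varepsilon$ minimize
$$\int(1_S+\varepsilon1_{S^c})\Big(\frac1p|x|^p-\xi x\Big)$$
on $Q$. The optimality condition and Lemma 1.6 give
$$(1_S+\varepsilon1_{S^c})(\xi-Jx_\varepsilon)\in N_Q(x_\varepsilon),\qquad x_\varepsilon|_S\to\Pi_{Q_S}J^{-1}(\xi|_S)\quad(\varepsilon\to0).\tag{2.3}$$
Here Lemma 1.6 applies because $\int_{S^c}(\frac1p|x|^p-\xi x)$ is bounded below.

**Lemma 2.3.** *Let $Q$ be stable. Then every $Q_S$ is stable. So is $Q\cap D$, for every order interval $D=[a,b]\subset L^p$ that meets $Q$.*

*Proof.* Let $u\in N_{Q_S}(w)$. Use (2.3) with $\xi=Jw+u$ on $S$ and $\xi=0$ elsewhere, so that $x_\varepsilon|_S\to w$. Apply $\Gamma_{x_\varepsilon}$ to the normal vector in (2.3). For $z\in Q$ this gives
$$\int_S\Gamma_{x_\varepsilon}(\xi-Jx_\varepsilon)\,(z-x_\varepsilon)\le\varepsilon^\gamma\int_{S^c}Jx_\varepsilon\,(z-x_\varepsilon)\le\varepsilon^\gamma f(z).$$
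In the limit, $\Gamma_wu\in N_{Q_S}(w)$.

Now let $u\in N_{Q\cap D}(w)$ and $\xi=Jw+u$. Put $\pi x=(x\vee a)\wedge b$, and let $v_\varepsilon$ minimize
$$f(x)-\langle\xi,x\rangle+\varepsilon^{-1}f(x-\pi x)$$
on $Q$. Comparison with $w$ and Lemma 1.6 show that $v_\varepsilon\to w$. Moreover,
$$u_\varepsilon=\xi-Jv_\varepsilon-\varepsilon^{-1}J(v_\varepsilon-\pi v_\varepsilon)\in N_Q(v_\varepsilon).$$
For $z\in Q\cap D$ we have $(v_\varepsilon-\pi v_\varepsilon)(z-v_\varepsilon)\le0$ pointwise. Since $\Gamma_{v_\varepsilon}$ is pointwise nondecreasing,
$$\langle\Gamma_{v_\varepsilon}(\xi-Jv_\varepsilon),z-v_\varepsilon\rangle\le\langle\Gamma_{v_\varepsilon}u_\varepsilon,z-v_\varepsilon\rangle\le0 .$$
In the limit, $\Gamma_wu\in N_{Q\cap D}(w)$. □

By (2.2), $w$ is a critical point on $Q$ of $x\mapsto\int(\operatorname{sgn}u)Mx$. This functional need not be concave. The central step is to show that $w$ is nevertheless a global maximizer.

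**Lemma 2.4.** *Let $Q$ be stable.*

1. *If $u\in N_Q(w)$ and $s=\operatorname{sgn}u$, then $F_Q(s)=\int sMw$.*
2. *If $s\preceq t$, $z_1,z_2\in Q$ and $\eta>0$, then some $x\in Q$ satisfies*
$$\int sMx>\int sMz_1-\eta,\qquad\int tMx>\int tMz_2-\eta .$$
3. *$F_Q$ is bisubmodular, and $Q=\{x:\int sMx\le F_Q(s)\text{ for all }s\in\mathcal S\}$.*

*Proof.* (1) By Lemma 2.3 we may pass to $Q_{\{u\ne0\}}$ and assume $|s|=1$. Put $\rho(y)=\|My-M\Pi_Qy\|_1$.

Take $y,y'\in L^p$ with Bregman projections $v,v'$, and let $s'=\operatorname{sgn}(y'-v')$. By (2.2), $s'|v'|^{p-1}\in N_Q(v')$. Both scalar functions $|a|^p\pm a^{[p]}$ are convex, so
$$\big|Mv-Mv'-p|v'|^{p-1}(v-v')\big|\le|v|^p-|v'|^p-p\,Jv'\,(v-v').$$
Together with the monotonicity of $N_Q$, these facts give
$$\int s'(Mv-Mv')\le p\,\triangle_p(v',v)\le p\langle Jv'-Jv,v'-v\rangle\le p\langle Jy'-Jy,v'-v\rangle .$$
Since $\rho(y')=\int s'(My'-Mv')$, it follows that
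$$\rho(y')\le\rho(y)+\|My'-My\|_1+p\langle Jy'-Jy,\Pi_Qy'-\Pi_Qy\rangle.\tag{2.4}$$

Let $z\in Q$, and define $y_k$ by $Jy_k=Jz+\frac kn(Jy-Jz)$ for $0\le k\le n$. At each point of $X$ this sequence is monotone in $k$. Summing (2.4) over consecutive pairs therefore gives
$$\rho(y)\le\|My-Mz\|_1+\frac pn\langle Jy-Jz,\Pi_Qy-z\rangle .$$
Thus $\rho(y)\le\|My-Mz\|_1$.

Apply this to $y^\lambda=J^{-1}(Jw+\lambda u)$, whose Bregman projection is $w$. As $\lambda\to\infty$ we have $sMy^\lambda\to\infty$ pointwise, and dominated convergence gives
$$0\le\int\big(|My^\lambda-Mz|-|My^\lambda-Mw|\big)\longrightarrow\int s(Mw-Mz).$$

(2) Pass to $Q_{\{t\neq0\}}$ and multiply by $t$. Both operations preserve stability, so we may assume $t=1$ and $s=1_S$. Let $y=z_1\vee z_2$ and use (2.3) with $\xi=Jy$. The normal vector there has sign $\sigma=\operatorname{sgn}(y-x_\varepsilon)$. By (1),
$$\int(My-Mx_\varepsilon)\le\int\sigma(My-Mx_\varepsilon)\le\int\sigma(My-Mz_2)\le\int(My-Mz_2).$$
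Hence $\int Mx_\varepsilon\ge\int Mz_2$. The same argument in $Q_S$ shows that $v=\Pi_{Q_S}(y|_S)$ satisfies $\int_SMv\ge\int_SMz_1$. Since $x_\varepsilon|_S\to v$, we can take $x=x_\varepsilon$ with $\varepsilon$ small.

(3) Apply (2) to $s\sqcap t\preceq s\sqcup t$. These two functions have sum $s+t$, so
$$F_Q(s\sqcap t)+F_Q(s\sqcup t)\le\sup_{x\in Q}\int(s+t)Mx\le F_Q(s)+F_Q(t).$$
If $x\notin Q$ and $s=\operatorname{sgn}(x-\Pi_Qx)$, then (1) gives
$$\int sMx>\int sM\Pi_Qx=F_Q(s).\tag{2.5}$$
This proves the representation. □

**Lemma 2.5.** *Let $Q$ be stable and $m=P_Q0$.*

1. *Every $z\in Q$ satisfies $m(z-m)\ge0$.*
2. *Suppose that $w=m$ on $\{uw<0\}$ whenever $u\in N_Q(w)$. Then $Q$ is a $p$-polymatroid.*

*Proof.* (1) Let $c$ be a positive measurable function with $c$ and $1/c$ bounded, and let $w$ minimize $\int c|x|^p$ on $Q$. Then $-cJw\in N_Q(w)$. By (2.2), $-Jw\in N_Q(w)$, so $w=m$. Thus $\int c\,Jm\,(z-m)\ge0$ for every such $c$, which proves (1).

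(2) By (1), every $w\in Q$ satisfies
$$w(w-m)\ge(w-m)^2.\tag{2.6}$$
With the hypothesis, this gives $u(w-m)\ge0$ for all $u\in N_Q(w)$. Hence $\Pi_Qy$ lies pointwise between $m$ and $y$, for every $y$.

Suppose that $y$ lies pointwise between $m$ and some $z\in Q$, and let $w=\Pi_Qy$. Then $y$ lies between $w$ and $z$, so
$$\langle Jy-Jw,y-w\rangle\le\langle Jy-Jw,z-w\rangle\le0.$$
Thus $y\in Q$.

Define the nondecreasing function $F(s)=\sup_{x\in Q}\|(sx)^+\|_p^p$, and put $\tilde s=s1_{\{sm\ge0\}}$. For $x\in Q$, part (1) shows that $(sx)^+=(\tilde sx)^+$ and that $m=0$ on $\{\tilde sx<0\}$. By the preceding paragraph, $x1_{\{\tilde sx\ge0\}}\in Q$. Therefore
$$F(s)=F_Q(\tilde s).$$

For pairs with $st\ge0$, the operation $s\mapsto\tilde s$ commutes with $\sqcup$ and $\sqcap$. The bisubmodular inequality for $F$ then follows from Lemma 2.4(3). For an arbitrary pair, replace both $s$ and $t$ by $0$ on $\{st<0\}$. This leaves $s\sqcup t$ and $s\sqcap t$ unchanged and does not increase $F(s)$ or $F(t)$. So $F$ is bisubmodular.

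The set (1.3) contains $Q$. Conversely, let $x\notin Q$ satisfy $m(x-m)\ge0$. Since $\Pi_Qx$ lies between $m$ and $x$, the function $s=\operatorname{sgn}(x-\Pi_Qx)$ satisfies $\tilde s=s$. By (2.5), $\|(sx)^+\|_p^p>F(s)$. Hence $Q$ is the set (1.3). □

We can now answer the first question.

**Theorem 2.6.** *Let $1<p<\infty$, $p\ne2$, and let $Q\subset L^p(\mu)$ be nonempty, closed and convex. Then $\Pi_Q=P_Q$, that is, (1.2) holds, if and only if $Q$ is a $p$-polymatroid.*

*Proof.* The two implications are treated in turn.

**Step one.** Suppose that $\Pi_Q=P_Q$.

Then $Q$ is reliable, hence stable. Let $u\in N_Q(w)$, and let $1_+$ and $1_-$ be the indicators of $X_+=\{uw>0\}$ and $X_-=\{uw<0\}$. By (2.2), the set
$$\Lambda=\{\lambda>0:(\lambda1_+-1_-)Jw\in N_Q(w)\}$$
contains $1$. For $a>0$ and $y=w+(a1_+-1_-)w$, we have
$$J(y-w)=(a^\beta1_+-1_-)Jw,\qquad Jy-Jw=\big(((1+a)^\beta-1)1_+-1_-\big)Jw .$$
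By Lemma 1.5(2), $a^\beta\in\Lambda$ if and only if $(1+a)^\beta-1\in\Lambda$.

The increasing homeomorphism $a^\beta\mapsto(1+a)^\beta-1$ of $[0,\infty)$ thus maps $\Lambda$ onto itself, and so fixes $\inf\Lambda$. Since $\beta\ne1$, its only fixed point is $0$. Hence $\inf\Lambda=0$ and $-1_-Jw\in N_Q(w)$.

Testing this normal vector at $m=P_Q0$ gives $\int_{X_-}Jw\,(w-m)\le0$. By (2.6), $w=m$ on $X_-$. Lemma 2.5(2) shows that $Q$ is a $p$-polymatroid.

**Step two.** Suppose that $Q$ has the form (1.3), and fix $y\in L^p$.

Let $\pi$ be the pointwise nearest point map onto $D=\{x:m(x-m)\ge0\}$, and put $\sigma=\operatorname{sgn}\pi y$. Take $\varepsilon>0$ and a finite algebra $\mathcal A\subset\Sigma$ for which $\sigma$ is measurable. Let
$$Q'=\{x\in D:\|(sx)^+\|_p^p\le F(s)+\varepsilon\ \text{ for all }\mathcal A\text{-measurable }s\in\mathcal S\}.$$
These sets form a decreasing net with intersection $Q$. By Lemma 1.6, it suffices to prove that $w=\Pi_{Q'}y$ equals $P_{Q'}y$.

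Points of $Q$ satisfy the finitely many constraints strictly. Hence there are Lagrange multipliers $\lambda_s\ge0$, vanishing for inactive constraints, such that $w$ minimizes
$$f(x)-\langle Jy,x\rangle+\sum_s\lambda_sf((sx)^+)$$
on $D$. Pointwise minimization gives
$$w=\pi\big((1+c)^{-1/\beta}y\big),\qquad c=\sum_s\lambda_s1_{\{s\sigma>0\}}.\tag{2.7}$$
Indeed, where $\operatorname{sgn}y=\sigma$, the unconstrained scalar minimizer is $(1+c)^{-1/\beta}y$. Elsewhere $m\ne0$ and $my\le0$, and both sides equal $m$. In particular, $\operatorname{sgn}w=\sigma$.

Call $S\in\mathcal A$ *tight* if equality holds in the constraint
$$\int_S|w|^p\le F(\sigma1_S)+\varepsilon.$$
If $\lambda_s>0$, then $\{s\sigma>0\}$ is tight, because $F$ is nondecreasing. The left side above is additive in $S$ and the right side is submodular. Hence unions and intersections of tight sets are tight.

It follows that $\{c\ge\theta\}$ is tight for each positive value $\theta$ of $c$. Therefore
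$$d=\big((1+c)^{1/\beta}-1\big)^\beta=\sum_{S\text{ tight}}\lambda'_S1_S$$
for some $\lambda'_S\ge0$. As in (2.7), the minimizer on $D$ of
$$f(y-x)+\sum_S\lambda_S'f((\sigma1_Sx)^+)$$
is $\pi\big(y/(1+d^{1/\beta})\big)=w$. All the constraints in this sum are active at $w$. Hence $w$ minimizes $f(y-\cdot)$ on $Q'$. □

We turn to sets that are only assumed to be reliable. Consider the conditions

**(a)** for every $w\in Q$ and $S\in\Sigma$ there is $\tau>0$ with $\tau w1_S\in Q$;

**(b)** $Q$ is a cone with vertex $0$, and $p\notin[2,3]$.

Condition (a) holds if $0$ is an interior point of $Q$. It also holds if $Q$ is solid, that is, if $|x|\le|w|$ and $w\in Q$ imply $x\in Q$.

**Theorem 2.7.** *Let $p\ne2$ and let $Q\subset L^p(\mu)$ be reliable. Then $F_Q$ is bisubmodular and*
$$M(Q)=\Big\{g\in L^1(\mu):\int sg\le F_Q(s)\text{ for all }s\in\mathcal S\Big\}.$$
*If in addition (a) or (b) holds, then $Q$ is a $p$-polymatroid and $\Pi_Q=P_Q$.*

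*Proof.* The first assertion follows from Lemmas 2.2 and 2.4(3).

Under (a) or (b) we have $0\in Q$, so $m=0$. Let $u\in N_Q(w)$, define $X_\pm$ and $1_\pm$ as before, and put $d\nu=|w|^pd\mu$. By Lemma 2.5(2) and Theorem 2.6, it suffices to show that $\nu(X_-)=0$. By (2.2),
$$u_0=(1_+-1_-)Jw\in N_Q(w).$$

Assume (a). Choose $\tau\in(0,1]$ with $z=\tau1_+w\in Q$, and let $D=[z\wedge w,z\vee w]$. Put $s=\operatorname{sgn}u_0$. Apply Lemma 2.4(2) to the stable set $Q\cap D$, the pair $1_-s\preceq s$ and the points $z,w$. We obtain elements $\theta_nw\in Q$, with $0\le\theta_n\le1$ and $\theta_n\ge\tau$ on $X_+$, such that
$$\int_{X_-}\theta_n^p\,d\nu\to0,\qquad\int_{X_+}\theta_n^p\,d\nu\ge\nu(X_+)-\nu(X_-)-o(1).$$
By Hölder's inequality, $\int_{X_-}\theta_n\,d\nu\to0$. So $\langle u_0,\theta_nw-w\rangle\le0$ gives
$$\int_{X_+}\theta_n\,d\nu\le\nu(X_+)-\nu(X_-)+o(1).\tag{2.8}$$
Thus $\int_{X_+}(\theta_n-\theta_n^p)\,d\nu\to0$. Since $\tau\le\theta_n\le1$ on $X_+$, it follows that $\theta_n\to1$ in $\nu$-measure there. Now (2.8) gives $\nu(X_-)=0$.

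Assume (b). Testing $u_0$ at $0$ and $2w$ gives $\nu(X_+)=\nu(X_-)$. Suppose that this number is positive. For $0<t<1$,
$$y=J^{-1}(Jw+tu_0)=w+(a1_+-b1_-)w,$$
where $a=(1+t)^{1/\beta}-1$ and $b=1-(1-t)^{1/\beta}$. Reliability with $z=\lambda w$ gives
$$a^\beta(1+a-\lambda)>b^\beta(1-b-\lambda)\quad\text{for all }\lambda\ge0.$$
Hence
$$b\ge a\quad\text{and}\quad a^\beta(1+a)>b^\beta(1-b).\tag{2.9}$$
With $\theta=t/\beta\to0$, Taylor's formula gives
$$b-a=(p-2)\theta^2+O(\theta^3),\qquad a^\beta(1+a)-b^\beta(1-b)=p(3-p)\theta^p+O(\theta^{p+1}).$$
So $2\le p\le3$, contrary to (b). □

Lemma 2.1 also identifies the spaces in which all sets are reliable.

**Corollary 2.8.** *Let $E$ be uniformly convex and uniformly smooth, with $\dim E\ge2$, and let $1<p<\infty$. All closed half-spaces of $E$ are reliable if and only if $E$ is a Hilbert space and $p=2$.*

*Proof.* Sufficiency is clear. For necessity, let $h\neq0$ and $\langle Jh,v\rangle=0$. Apply (2.1) to the half-space $\{x:\langle Jh,x-th\rangle\le0\}$ at its boundary points $th$ and $th+v$. This gives $\langle J(th+v)-J(th),h\rangle=0$ for all real $t$. Integrating,
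$$\|th+v\|^p=\|th\|^p+\|v\|^p.$$
So every two-dimensional subspace is isometric to $\ell^p_2$. In such a subspace, the same identity with $h=(1,1)$, $v=(1,-1)$ and $t=1$ gives $2^p=4$. Hence $p=2$ and the parallelogram law holds. □

**Remark 2.9.** Step two of Theorem 2.6 uses the lattice of tight sets, which goes back to Edmonds [5]. It is an instance of the principle found in [7, 9, 10]. The main new content is the converse, which differs from those in [9, 12] in three ways:

1. only two distances are compared, and Theorem 2.7 assumes only the sign of one pairing;
2. convexity of $M(Q)$, the set carrying the submodular structure, is a conclusion;
3. neither compactness nor finite dimension is assumed.

We do not classify the reliable sets outside (a) and (b). Nor do we classify individual sets when the exponent of $\triangle_p$ differs from that of the Lebesgue space.

## 3. Application to split variational inclusions

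A *solvable problem with target* $Q\subset L^p(\mu)$ consists of a uniformly convex and uniformly smooth space $E_1$, a bounded linear map $A:E_1\to L^p(\mu)$ and a maximal monotone operator $U:E_1\to2^{E_1^*}$, such that
$$\Omega=\{v:0\in Uv,\ Av\in Q\}\ne\emptyset.$$

**Theorem 3.1.** *Let $p\ne2$.*

1. *Let $Q$ be a $p$-polymatroid, and consider a solvable problem with target $Q$. In (1.1), let $\inf\delta_n>0$ and choose $\lambda_n$ so that $z_n=\Pi_{H_n}x_n$, where*
$$H_n=\{v:\langle Jr_n,Ax_n-Av\rangle\ge\|r_n\|^p\}.$$
*Then $x_n\to\Pi_\Omega x_1$ in norm, for every $x_1$.*
2. *If $Q$ is not reliable, there are a solvable problem with target $Q$ and a point $x_1\notin\Omega$ such that $x_n=x_1$ for all $n$, whatever the positive parameters $\lambda_n,\delta_n$.*

*Under (a) or (b), every $Q$ falls under exactly one of these two cases.*

*Proof.* (1) Theorem 2.6 gives $\Omega\subset H_n$. The rest follows the usual argument for shrinking projections [14]. If $r_n\ne0$, then $H_n$ is a half-space with outer normal $A^*Jr_n$, so the required $\lambda_n>0$ exists. If $r_n=0$, any $\lambda_n$ will do. By Lemma 1.5(3),
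$$\triangle_p(u_n,v)\le\triangle_p(z_n,v)\le\triangle_p(x_n,v)-\triangle_p(x_n,z_n)\quad(v\in\Omega).\tag{3.1}$$
Thus the closed convex sets $K_n$ contain $\Omega$. By Lemma 1.6, $x_n\to\bar x=\Pi_{\bigcap K_n}x_1$, and by (3.1) the sequences $(u_n)$ and $(z_n)$ are bounded.

Since $\bar x\in K_{n+1}$, we have $\triangle_p(u_n,\bar x)\le\triangle_p(x_n,\bar x)\to0$, so $u_n\to\bar x$. Then (3.1) gives $z_n\to\bar x$. From $z_n\in H_n$ we get $\|r_n\|\le\|A\|\,\|x_n-z_n\|\to0$, so $A\bar x\in Q$. Finally, $(Jz_n-Ju_n)/\delta_n\in Uu_n$ tends to $0$, so $0\in U\bar x$. Hence $\bar x=\Pi_\Omega x_1$.

(2) Choose $y\notin Q$ and $z\in Q$ with $\langle J(y-\Pi_Qy),y-z\rangle\le0$. Let $C$ be the segment joining $y$ to $z$, and take $E_1=L^p(\mu)$, $A=I$, $U=N_C$ and $x_1=y$. Then $z\in\Omega$ and $-Jr_1\in N_C(y)$. So $u_1=\Pi_Cz_1=y$, $K_2=K_1$ and $x_2=y$. The same holds at every step.

The last assertion follows from Theorems 2.6 and 2.7. □

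In inverse problems the target is often a ball around noisy data. Such targets fall under the second case.

**Corollary 3.2.** *If $p\ne2$ and $\dim L^p(\mu)\ge2$, a ball of positive radius with centre $b\ne0$ is not reliable.*

*Proof.* Choose $h$ of norm equal to the radius, nonzero almost everywhere and not proportional to $b$. The normal cones at $b\pm h$ are the rays through $\pm Jh$. If the ball were reliable, (2.2) would make both $|b/h+1|$ and $|b/h-1|$ constant. Then $b/h$ would be constant, a contradiction. □

## 4. Numerical examples

**Example 4.1** (stalling). Let $E_1=E_2=\ell^3_2$, $p=3$, $A=I$ and
$$Q=\{(a,b):3a+5b\le13\},\qquad y=(2,3),\qquad z=(6,-1).$$
Since $Jy-J(1,2)=(3,5)$, we have $\Pi_Qy=(1,2)$. So $r_1=Jr_1=(1,1)$ and $\langle Jr_1,y-z\rangle=0$. Let $U$ be the normal cone operator of the segment from $y$ to $z$. Then $\Omega=\{z\}$, but (1.1) started at $y$ stays at $y$.

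This also shows that Theorem 2.3 of [1] needs a further hypothesis. Take $T=N_Q$ and $K=E_1$ there; its demiclosedness assumption then holds. For our constant sequence, its step size condition (Eq. (2.8) of [1]) reads
$$\iota=2^qG_q\,\|y\|^3\rho_{E_1^*}(\|y\|^{-2})/\|r_1\|\in(0,1),$$
where $G_q$ is a constant and $\rho_{E_1^*}$ is the modulus of smoothness. Since $0<\rho_{E_1^*}(t)\le t^{3/2}$, the condition holds after dilating $Q$, $y$ and $z$ by a large common factor.

**Example 4.2** (overlapping constraints). In $\ell^p_3$, $p\ne2$, let
$$Q=\{x:|x_1|^p+|x_2|^p\le1,\ |x_2|^p+|x_3|^p\le1\}.$$
Then
$$F_Q(1,1,1)+F_Q(0,1,0)=3>2=F_Q(1,1,0)+F_Q(0,1,1),$$
so $Q$ is not reliable.

Now add the constraints $|x_2|^p\le\frac12$ and $\|x\|_p^p\le\frac32$. The new set is given by $\sum_{i\in S}|x_i|^p\le G(S)$ for all $S$, where

| $S$ | $\emptyset$ | $\{2\}$ | $\{1\},\{3\},\{1,2\},\{2,3\}$ | $\{1,3\},\{1,2,3\}$ |
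|---|---|---|---|---|
| $G(S)$ | $0$ | $1/2$ | $1$ | $3/2$ |

This function is nondecreasing and submodular. Hence the two projections onto the new set coincide.

**Example 4.3** (sharpness of (b)). For $2<p\le3$, the cone $Q=\{x\in\ell^p_2:x_1\ge|x_2|\}$ is reliable, although $\Pi_Q\ne P_Q$.

Let $y\notin Q$. If $\Pi_Qy=0$, then $\langle Jy,y-z\rangle\ge\|y\|^p$ for all $z\in Q$. Otherwise, by symmetry and homogeneity, we may assume $\Pi_Qy=(1,1)$. Then $Jy=(1-t,1+t)$ for some $t>0$, so $y=(1-b,1+a)$ with
$$(1+a)^\beta-1=1-(1-b)^{[\beta]}=t.$$
Since $\beta>1$, the function $a\mapsto(1+a)^\beta+(1-a)^{[\beta]}$ is strictly increasing on $[0,\infty)$. Hence $b>a$. The vector $J(y-\Pi_Qy)=(-b^\beta,a^\beta)$ is therefore not normal at $(1,1)$, so $\Pi_Q\ne P_Q$.

As a functional, this vector is nonpositive on $Q$. Reliability thus follows from the second inequality of (2.9), which is clear if $b\ge1$. If $b<1$, write $1+a=e^{2\alpha}$ and $1-b=e^{-2\alpha'}$, so that $0<\alpha<\alpha'$. With $\kappa=p(3-p)/\beta\ge0$,
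$$\frac{a(1+a)^{1/\beta}}t=\frac{\sinh\alpha}{\sinh\beta\alpha}\,e^{\kappa\alpha}>\frac{\sinh\alpha'}{\sinh\beta\alpha'}\,e^{-\kappa\alpha'}=\frac{b(1-b)^{1/\beta}}t,$$
because $\sinh\alpha/\sinh\beta\alpha$ is strictly decreasing. This is the required inequality.
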